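# Robust estimation in high-dimensional regression and classification with heavy-tailed covariates and adversarial outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oracle property of penalized robust Bregman divergence (*robust*-BD) estimates in high dimensions is known for clean samples, bounded covariates and convex losses, with $s_n=o(n^{1/5})$ relevant variables. We construct an estimate that has the same limit law, without penalty bias, when the covariates have only $\nu>2$ moments, the loss may be nonconvex, and $s_n$ is almost of order $\sqrt n$. The property survives the arbitrary replacement of $o\{\sqrt n/(s_n\log^4n)^{1/\nu}\}$ observations. This is optimal up to the logarithm: beyond $\sqrt n/s_n^{1/\nu}$ replacements, no estimate is root-$n$ consistent for every contrast. The original estimate can fail after $\sqrt{n/s_n}$ replacements. For contrasts specified in advance, we attain the exact tolerance $o(\sqrt n)$, which is free of both the dimension and the tails.

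**Keywords** Adversarial contamination · Bregman divergence · Heavy tails · Hypothesis testing · Oracle property

## 1 Introduction

In genomic, financial and imaging studies, the number $p_n$ of covariates often far exceeds the sample size $n$, while only $s_n$ of them affect the response. Such measurements tend to have heavy tails, and some records are simply wrong. One would still like an estimate with the *oracle property*: it should find the relevant variables and have the Gaussian limit available to someone who knew them.

Building on Fan and Peng (2004), Cantoni and Ronchetti (2001) and Zhang et al. (2010), Zhang, Zhu and Shen (2023), hereafter ZZS, introduced the *robust*-BD losses. Their Theorem 6 gives the oracle property of a weighted-$L_1$ penalized estimate for $p_n\gg n$. It assumes an uncontaminated sample, bounded covariates, a convex loss, $s_n^5/n\to0$, and penalty weights that already separate relevant from irrelevant variables. ZZS list heavy tails, convexity, the quantification of robustness and the best choice of leverage weights as unresolved.

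Other work relaxes some of these assumptions. Loh (2017) treats nonconvex losses in linear models when the weighted covariates are sub-Gaussian. Avella-Medina and Ronchetti (2018) obtain oracle properties, and stability near the model, for robust quasi-likelihood. Valdora and Agostinelli (2025) cover redescending losses. The general theory of Gauss and Nagler (2026) gives normal limits with almost $\sqrt n$ parameters. Its tail condition on the score, however, confines $p_n$ to a power of $n$ when the covariates are independent, unweighted and polynomially tailed.

We ask how many arbitrary outliers are compatible with the oracle property when the covariates have only $\nu>2$ moments. The answer has three parts.

- In Sects. 2–3.2, we construct an estimate from the *robust*-BD score. It has the oracle property under $m_n=o\{\sqrt n/(s_n\log^4n)^{1/\nu}\}$ outliers, provided $s_n^2\log^5n=o(n)$. It needs neither convexity nor preliminary penalty weights, and it allows $\log p_n=o(n/s_n)$. We know of no published oracle theorem with this range of tails and dimensions, even for $m_n=0$.
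- In Sects. 3.3 and 3.4, we show that the estimate of ZZS can fail at $m_n\asymp\sqrt{n/s_n}$, whereas a prespecified hypothesis can be tested whenever $m_n=o(\sqrt n)$.
- In Sect. 4, we prove that neither the exponent $1/\nu$ nor the condition $m_n=o(\sqrt n)$ can be improved by any method.

The literature on adversarial regression mostly bounds the norm of the error (Chen et al., 2013; Liu et al., 2019; Gao, 2020; Pensia et al., 2020). Such bounds are at least of order $\sqrt{s_n/n}$, so they do not describe a contrast at the scale $n^{-1/2}$. Minsker (2020) obtains Gaussian limits for robust risk minimizers in fixed dimension.

We borrow several ideas. Minimizing a worst-case projection goes back to Maronna and Yohai (1993) and Rousseeuw and Hubert (1999). Truncation direction by direction appears in Catoni and Giulini (2017) and Lugosi and Mendelson (2021). Mei et al. (2018) use the sign of the population score in place of convexity. Our chaining argument follows Rudelson and Vershynin (2008). The lower bound uses the coupling of Marton (1986), and is related in spirit to Russo and Zou (2016) and Mahloujifar et al. (2019).

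Section 5 discusses limitations. The Appendix contains the conditions and all proofs.

## 2 Proposed robust estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X\in\mathbb R^{p_n}$ and $Z=(1,X^T)^T$. For a known link $F$ and variance function $V$, the model is

$$
\mathrm E(Y\mid X)=F^{-1}(Z^Tb_0),\qquad \mathrm{var}(Y\mid X)=V\{\mathrm E(Y\mid X)\}.\tag{1}
$$

Coordinate $0$ is the intercept. For a vector $b$, let $S(b)$ consist of $0$ and the indices of its nonzero entries. Put $S=S(b_0)$ and $d=|S|=s_n+1$. Let $\beta_{\min}$ be the smallest absolute value of a nonzero slope.

### 2.1 The *robust*-BD score

The *robust*-BD $\rho_q$ is built from a concave function $q$ and an odd function $\psi$. With $\mu=F^{-1}(\theta)$, its derivative in $\theta$ is

$$
\mathrm p_1(y;\theta)=\Big\{\psi\Big(\frac{y-\mu}{\sqrt{V(\mu)}}\Big)-g_1(\mu)\Big\}\frac{q''(\mu)\sqrt{V(\mu)}}{F'(\mu)}.\tag{2}
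$$

The known correction $g_1$ makes $\mathrm E\{\mathrm p_1(Y;Z^Tb_0)\mid X\}=0$. Given a weight function $0\le w\le1$, ZZS minimize

$$
\frac1n\sum_{i=1}^n\rho_q\{Y_i,F^{-1}(Z_i^Tb)\}w(X_i)+\lambda_n\sum_{j\ge1}w_{n,j}|b_j|.\tag{3}
$$

Fix a closed interval, possibly $\mathbb R$, that contains $[Z^Tb_0-1,Z^Tb_0+1]$ almost surely. Let $\mathrm p(y;\theta)$ be $\mathrm p_1$ evaluated at the point of this interval nearest to $\theta$. Define

$$
\xi(b)=\mathrm p(Y;Z^Tb)w(X),\qquad \bar{\mathrm p}(t,X)=\mathrm E\{\mathrm p(Y;Z^Tb_0+t)\mid X\},\qquad h(X)=\partial_t\bar{\mathrm p}(0,X),
$$

$$
H=\mathrm E\{w(X)h(X)Z_SZ_S^T\},\qquad \Omega=\mathrm E\{\xi(b_0)^2Z_SZ_S^T\}.
$$

These are the matrices $\mathbf H_n^{(\mathrm I)}$ and $\boldsymbol\Omega_n^{(\mathrm I)}$ of ZZS. Throughout, $A_n$ is a deterministic $\mathsf k\times d$ matrix, with $\mathsf k$ fixed and $A_nA_n^T\to\mathbb G$. Their Theorem 6 gives a minimizer $\tilde b$ of (3) that vanishes off $S$ with probability tending to one and satisfies

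$$
\sqrt nA_n\Omega^{-1/2}\{H(\tilde b-b_0)_S+\pi_n\}\xrightarrow{\mathcal L}N(0,\mathbb G).\tag{4}
$$

Here $\pi_{n,0}=0$, and $\pi_{n,j}=\lambda_nw_{n,j}\,\mathrm{sign}(b_{0,j})$ for the other $j\in S$.

### 2.2 Heavy tails and contamination

Our only tail assumption on the covariates is that, for constants $\nu>2$ and $K$,

$$
\mathrm E|v^TZ|^\nu\le K^\nu\quad\text{for all unit vectors }v\text{ with at most }2d\text{ nonzero entries}.\tag{5}
$$

We observe an *$m_n$-contamination* $(X_i^*,Y_i^*)_{i\le n}$, that is, any array that differs from the clean sample in at most $m_n$ rows. The altered rows may depend on the whole clean sample, on $b_0$ and on $A_n$. A star marks a quantity computed from the observed array.

### 2.3 Construction of the estimate

Let $\phi_\tau(t)=\max\{-\tau,\min(t,\tau)\}$. Because $\mathrm E\{\xi(b_0)\mid X\}=0$, the variable $\xi(b_0)\phi_\tau(v^TZ)$ is centered for every $v$ and $\tau$. Leverage can therefore be clipped separately in each direction without creating bias.

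**Selection.** Fix a radius $R$ and a tuning constant $\gamma_n$. Call $b$ *admissible* if $\|b\|\le R$ and, for every unit vector $v$,

$$
\frac1n\sum_{i=1}^n\xi_i^*(b)\phi_1(v^TZ_i^*)\le\gamma_n\big\{|S(b)|+|S(v)\setminus S(b)|\log p_n\big\}^{1/2}.\tag{6}
$$

Let $\check b$ be any admissible vector that minimizes $|S(b)|$, or $0$ if there is none. Put $\check S=S(\check b)$.

**Refitting.** Set

$$
B=(|\check S|\log n)^{1/2},\qquad r=B/\sqrt n,\qquad z_i^*=Z^*_{i,\check S}\,\mathrm I(\|Z^*_{i,\check S}\|\le B).
$$

Let $\mathcal N=\{b:S(b)\subset\check S,\ \|b-\check b\|\le r\}$. The *directionally clipped robust*-BD *estimate* is any

$$
\hat b\in\arg\min_{b\in\mathcal N}\ \sup_{\|v\|\le1}\Psi^*_{\tau_n}(b,v),\qquad \Psi_\tau^*(b,v)=\frac1n\sum_{i=1}^n\xi_i^*(b)\phi_\tau(v^Tz_i^*).\tag{7}
$$

The level $\tau_n$ may depend on $n$ and $|\check S|$.

## 3 Robust estimation with heavy tails: $p_n\gg n$

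Condition A in the Appendix consists of (5), bounds on $\|b_0\|$ and on eigenvalues, and conditions on the score. The score must be bounded and Lipschitz, and $\bar{\mathrm p}(t,X)$ must cross zero in a regular way, at $t=0$ only. This last requirement replaces convexity.

### 3.1 Consistency

**Theorem 1** (*selection and consistency*) *Assume Condition A and*

$$
\sqrt n\gamma_n\to\infty,\qquad \beta_{\min}/\{\gamma_n\sqrt{s_n+\log p_n}\}\to\infty.\tag{8}
$$

*If $m_n=o(n\gamma_n\sqrt{s_n})$, then under every $m_n$-contamination, with probability tending to one, $\check S=S$ and $\|\check b-b_0\|\le C\gamma_n\sqrt{s_n}$.*

A sequence satisfying (8) exists whenever $\beta_{\min}\gg\{(s_n+\log p_n)/n\}^{1/2}$. For slopes of order $s_n^{-1/2}$, this allows $\log p_n=o(n/s_n)$.

### 3.2 Oracle property

Our benchmark is the linearized oracle $b^\circ$, which uses the true support and the clean sample. It vanishes off $S$, and

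$$
b_S^\circ=b_{0,S}-H^{-1}U,\qquad U=\frac1n\sum_{i=1}^n\xi_i(b_0)Z_{i,S}.
$$

**Theorem 2** (*oracle property with heavy tails and outliers*) *Assume Condition A, (8), $\gamma_n^2=o(\log n/n)$ and $s_n^2\log^5n=o(n)$. Suppose that*

$$
\tau_n^\nu/(s_n\log^4n)\to\infty,\qquad m_n\tau_n=o(\sqrt n).\tag{9}
$$

*Then, under every $m_n$-contamination:*

(i) *$\mathrm P\{S(\hat b)=S\}\to1$.*

(ii) *$a_n^T(\hat b-b^\circ)=o_{\mathrm P}(n^{-1/2})$ for every deterministic sequence of unit vectors $a_n$. For every $A_n$,*

$$
\sqrt nA_n\Omega^{-1/2}H(\hat b-b_0)_S\xrightarrow{\mathcal L}N(0,\mathbb G).
$$

A level satisfying (9) exists whenever $m_n=o\{\sqrt n/(s_n\log^4n)^{1/\nu}\}$.

**Remark 1** The choice $w\equiv1$ is allowed, so protection against leverage costs no asymptotic efficiency. In logistic regression, the deviance loss with $\psi(t)=t$ has a bounded Lipschitz score. The estimate $\hat b$ then attains the inverse Fisher information of the true submodel.

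**Remark 2** The proof uses the pilot only through $\mathrm P(\check S=S)\to1$ and $\|\check b-b_0\|=o_{\mathrm P}(r)$. Given such a pilot, it also covers bounded covariates with $\nu=2$. In that case both truncations are eventually inactive on the clean sample, and Lindeberg's condition follows from boundedness.

### 3.3 Comparison with the penalized *robust*-BD estimate

The tolerance in Theorem 2 cannot be reached by choosing a better weight function in (3).

**Proposition 1** (*limit of a fixed weight function*) *Assume Condition A, with $\nu=2$ permitted. As in ZZS, suppose that $\|X\|_\infty\le C$, $s_n^5/n\to0$, $\beta_{\min}\sqrt{n/s_n}\to\infty$ and $\|\pi_n\|_\infty=O_{\mathrm P}(n^{-1/2})$. For $m_n=\lceil\sqrt{n/s_n}\rceil$, there is an $m_n$-contamination under which no sequence of minimizers of (3) both vanishes off $S$ with probability tending to one and satisfies (4) for all $A_n$.*

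The cause is the classical lower bound $\sqrt d$ on self-standardized sensitivity (Krasker & Welsch, 1982; Hampel et al., 1986). Up to logarithms, directional clipping gains the factor $s_n^{1/2-1/\nu}$.

### 3.4 Hypothesis testing

More outliers can be tolerated when the contrast $a^Tb_0$, with $\|a\|=1$, is known before fitting. For a clipping level $t_n$, put

$$
\Phi(b,v)=a^Tb-\Psi^*_{t_n}(b,v),\qquad \mathrm{osc}(v)=\max_{b\in\mathcal N}\Phi(b,v)-\min_{b\in\mathcal N}\Phi(b,v).
$$

Let $\hat v$ minimize $\mathrm{osc}(v)$ over $\|v\|\le R$, and define $\hat\theta(a)=\Phi(\check b,\hat v)$. This is a one-step estimate with a clipped influence function, as in Hampel et al. (1986). Its direction is chosen to make it insensitive to the pilot.

To test $H_0:A_nb_{0,S}=0$, let $\mathbb G$ be positive definite and let $A_n$ have unit rows. Collect the estimates for these rows in $\hat\theta$. With $\eta=(Br)^{1/2}$ and $\check\theta_i=Z_i^{*T}\check b$, set

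$$
\hat\Omega=\frac1n\sum_i\xi_i^*(\check b)^2z_i^*z_i^{*T},\qquad
\hat H=\frac1n\sum_i\frac{\mathrm p(Y_i^*;\check\theta_i+\eta)-\mathrm p(Y_i^*;\check\theta_i)}{\eta}\,w(X_i^*)z_i^*z_i^{*T}.
$$

**Theorem 3** (*prespecified contrasts*) *Assume the conditions of Theorem 2, with (9) replaced by $t_n\to\infty$, $t_n\le\log n$ and $m_nt_n=o(\sqrt n)$. Under every $m_n$-contamination:*

(i) *$\hat\theta(a_n)=a_n^Tb^\circ+o_{\mathrm P}(n^{-1/2})$ for every deterministic sequence of unit vectors $a_n$.*

(ii) *Under $H_0$, $n\hat\theta^T(A_n\hat H^{-1}\hat\Omega\hat H^{-1}A_n^T)^{-1}\hat\theta\xrightarrow{\mathcal L}\chi^2_{\mathsf k}$.*

Since $t_n$ may diverge arbitrarily slowly, every $m_n=o(\sqrt n)$ is covered.

## 4 Limits of robust estimation

Consider the linear model $Y=\beta_0+X^T\beta+e$, with $e\sim N(0,1)$ independent of $X$. Let $\mathcal B_n$ be the set of vectors $\beta$ supported on $\{1,\dots,s_n\}$ with $1/2\le\sqrt{s_n}\beta_j\le2$ on that set.

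**Theorem 4** (*optimality*) *Let $\nu>2$, $s_n\to\infty$ and $s_n^2=o(n)$.*

(i) *Suppose $m_ns_n^{1/\nu}/\sqrt n\to\infty$. There is a sequence of covariate laws, satisfying Condition A for the Huber score and $w\equiv1$, with the following property. For every estimate $\hat\beta$, there are $\beta_n\in\mathcal B_n$, deterministic unit vectors $a_n$ and $m_n$-contaminations under which $\sqrt n\,a_n^T(\hat\beta-\beta_n)$ is not bounded in probability. This holds even if the support, the covariate law and $\beta_0=0$ are known.*

(ii) *Suppose $m_n\ge c\sqrt n$ for some $c>0$. No estimate makes $\sqrt n(\hat\beta_0-\beta_0)$ converge to a centered normal law under all $m_n$-contaminations, both for $\beta_0=0$ and for $\beta_0=c/\sqrt n$.*

Under heavy tails, one fitted vector that serves every contrast thus tolerates polynomially fewer outliers than a fit made for a given contrast.

| Procedure | Oracle law holds if | Oracle law can fail if |
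|---|---|---|
| Criterion (3) | $m_n=0$ (ZZS) | $m_n\ge\sqrt{n/s_n}$ |
| Best single vector estimate | $m_n\ll\sqrt n/(s_n\log^4n)^{1/\nu}$ | $m_n\gg\sqrt n/s_n^{1/\nu}$ |
| Best estimate of a given contrast | $m_n\ll\sqrt n$ | $m_n\ge c\sqrt n$ |

## 5 Discussion

The oracle property extends to covariates with slightly more than two moments, to nonconvex *robust*-BD losses and to contaminated samples. On the question of leverage weights, the results show that clipping each projection near $s_n^{1/\nu}$ is optimal up to logarithms.

Several limitations remain. (a) A factor $(\log n)^{4/\nu}$ separates Theorems 2 and 4(i), and the lower bound concerns a least favorable design. (b) The estimates are defined by global searches, and we do not give a polynomial-time algorithm. (c) Our assumptions and those of ZZS are not nested. Bounded coordinates need not satisfy (5), and we require a bounded score and a sparse eigenvalue bound. (d) As in ZZS, $g_1$ must be known. (e) We do not address $s_n\gtrsim\sqrt n$, where uncorrected estimates can have non-negligible bias even on clean data (Portnoy, 1988; Lin et al., 2024).

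## Appendix: Conditions and proofs

**Notations and symbols.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbb B$ for the unit ball. The average over the clean sample is $P_n$. Expectation over a new clean observation, with everything else fixed, is $P$. The clean version of $\Psi^*_\tau$ is $\Psi_\tau$, and $\xi_0=\xi(b_0)$. The $\varepsilon_i,\varepsilon_i'$ are independent random signs, and $G$ is a standard Gaussian vector. The constants $C,c>0$ do not depend on $n$. We often drop the subscript $n$.

**Condition A.** All constants and bounds are uniform in $n$.

A1. $1\le s_n<p_n$, and (5) holds with $\nu>2$.

A2. For some $c_0>0$, $\lambda_{\min}(\Omega)\ge c_0$, and $\mathrm E\{wh\,(v^TZ)^2\}\ge c_0$ for all $v$ as in (5). The constant $R$ exceeds $\max(1,\|b_0\|,2/c_0)$.

A3. $|\mathrm p|\le L$, and $\mathrm p(y;\cdot)$ is $L$-Lipschitz for every $y$.

A4. $|\bar{\mathrm p}(t,x)-h(x)t|\le Lt^2$ for all $t$ and $x$.

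A5. $t\,\bar{\mathrm p}(t,x)\ge0$. For each $T\ge1$, the ratio $\bar{\mathrm p}(t,x)/t$ is bounded away from zero on $\{0<|t|\le T,\ h(x)\ge1/T\}$.

These conditions give $0\le h\le L$.

Given A4, convexity of the loss implies A5. Indeed, A4 bounds the ratio below by $1/(2T)$ for $|t|\le1/(2LT)$, and monotonicity of $\bar{\mathrm p}(\cdot,x)$ handles larger $|t|$. In particular, A3–A5 hold for Huber regression with symmetric errors of bounded density.

They also hold for both Bernoulli examples in Sect. 2.3 of ZZS. There $\mathrm p_1(y;\theta)=\{F^{-1}(\theta)-y\}\omega(\theta)$, with $F$ the logit link and $\omega$ positive, bounded and Lipschitz. Writing $\theta_0=Z^Tb_0$,

$$
\bar{\mathrm p}(t,X)=\{F^{-1}(\theta_0+t)-F^{-1}(\theta_0)\}\,\omega(\theta_0+t).
$$

This gives A4. It also gives A5, because $h\ge1/T$ confines $\theta_0$ to a compact set. The robust deviance loss is not convex, since its score vanishes as $\theta\to\pm\infty$.

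**Tools.** We use symmetrization, contraction, Dudley's entropy bound and standard concentration inequalities (Ledoux & Talagrand, 1991; Vershynin, 2018), together with four further facts.

T1 (Maurer, 2016). If the functions $f_i:\mathbb R^2\to\mathbb R$ are $\Lambda$-Lipschitz, then
$$\mathrm E\sup_t\sum_i\varepsilon_if_i(x_i(t),y_i(t))\le\sqrt2\Lambda\,\mathrm E\sup_t\sum_i\{\varepsilon_ix_i(t)+\varepsilon'_iy_i(t)\}.$$

T2 (dual Sudakov inequality; Ledoux & Talagrand, 1991, Sect. 3.3). For a seminorm $|\cdot|$, the logarithm of the $\epsilon$-covering number of $\mathbb B$ is at most $C(\mathrm E|G|/\epsilon)^2$.

T3 (Chevet's inequality; Gordon, 1985). If $\Gamma$ is a standard Gaussian matrix with $s$ columns and $|\cdot|\le\|\cdot\|$ is a norm, then $\mathrm E\sup_{u\in\mathbb B}|\Gamma u|\le\mathrm E|G|+\sqrt s$.

T4 (Marton, 1986). If $Q_0$ is a product law with $N$ factors, any law $Q$ can be coupled with $Q_0$ so that the expected number of differing factors is at most $\{N\,\mathrm{KL}(Q\|Q_0)/2\}^{1/2}$.

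### Proof of Theorem 1

*Step 1: uniform deviations.* Fix an index set $I\supset S$ with $|I\setminus S|=k$. Let $\Delta_I$ be the supremum of $|(P_n-P)\xi(b_0+u)\phi_1(v^TZ)|$ over $u,v$ supported on $I$, with $\|u\|\le2R$ and $\|v\|\le1$.

The summands are bounded by $L$, odd in $v$, and $2L$-Lipschitz in $(u^TZ,v^TZ)$. Symmetrization and T1 give

$$
\mathrm E\Delta_I\le \frac Cn\,\mathrm E\Big\|\sum_i\varepsilon_iZ_{i,I}\Big\|\le C\sqrt{(d+k)/n}.
$$

Put $x_n=\sqrt n\gamma_n$. By the bounded differences inequality, $\Delta_I\le C\{(d+k\log p+x_n)/n\}^{1/2}$ outside an event of probability $e^{-x_n}p^{-2k}$. There are at most $p^k$ such sets $I$, and contamination changes each average by at most $2Lm/n$. Hence, with probability tending to one, for all $k,I,u,v$,

$$
\Big|\frac1n\sum_i\xi_i^*(b_0+u)\phi_1(v^TZ_i^*)-P\xi(b_0+u)\phi_1(v^TZ)\Big|\le\gamma_n\sqrt{d+k\log p}.\tag{10}
$$

*Step 2: identification.* Let $u\ne0$ have at most $2d$ nonzero entries, with $\|u\|\le2R$, and put $v=u/\|u\|$. Choose $T\ge1$ such that $K^2/T+LK^\nu T^{2-\nu}\le c_0/2$. For the event $E=\{h\ge1/T,\ |v^TZ|\le T\}$, A1 and A2 yield $P\{w\,(v^TZ)^2\mathrm I_E\}\ge c_0/(2L)$.

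By A5, $\bar{\mathrm p}(u^TZ,X)\phi_1(v^TZ)$ is nonnegative, and on $E$ it is at least $c\|u\|(v^TZ)^2$. Thus

$$
P\xi(b_0+u)\phi_1(v^TZ)\ge c\|u\|.\tag{11}
$$

*Step 3: selection.* By (10), $b_0$ is admissible, so $|\check S|\le d$. Put $k=|S\setminus\check S|$, so that $|\check S\setminus S|\le k$. Applying (6), (10) and (11) to $u=\check b-b_0$ gives

$$
\sqrt k\,\beta_{\min}\le\|\check b-b_0\|\le C\gamma_n\sqrt{d+k\log p}.
$$

For $k\ge1$ this contradicts (8). Therefore $k=0$ and $\check S=S$, and the error bound follows. □

### Proof of Theorem 2

We work on the event $\{\check S=S\}$ and restrict all vectors to $S$. Write

$$
z=Z\,\mathrm I(\|Z\|\le B),\qquad \bar\phi_\tau(t)=t-\phi_\tau(t),\qquad \bar B=B\log^{3/2}n,\qquad \delta_n=\frac{r\bar B}{\sqrt n}=\frac{d\log^{5/2}n}{n}.
$$

Then $\delta_n=o(n^{-1/2})$, $Br\to0$ and $\bar B^2=d\log^4n=o(n)$. Two lemmas control the clean empirical process.

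**Lemma 1** *Fix $z_1,\dots,z_n\in\mathbb R^d$ of norm at most $B$, and put $|v|_z=\max_i|v^Tz_i|$. Suppose that $f_i(0,0)=0$ and, on $\mathbb B^2$,*

$$
\sum_i\{f_i(u,v)-f_i(u',v')\}^2\le\Lambda^2\max(|u-u'|_z,|v-v'|_z)^2.
$$

*Then $\mathrm E\sup_{\mathbb B^2}|\sum_i\varepsilon_if_i|\le C\Lambda\bar B$.*

*Proof* For $\epsilon\le B$, the $\epsilon$-entropy of $\mathbb B^2$ in this metric is at most $2d\log(3B/\epsilon)$, by a volume argument. It is also at most $CB^2\epsilon^{-2}\log n$, by T2. In Dudley's integral, use the first bound below $B/\sqrt d$ and the second above it. Since $d\le n$, the integral is at most $CB\log^{3/2}n$. □

**Lemma 2** *For any deterministic sequence $\tau\ge1$:*

(a) $\displaystyle\sup_{\|u\|\le2r,\ \|v\|\le R}\big|\Psi_\tau(b_0+u,v)-\Psi_\tau(b_0,v)-P\xi(b_0+u)\phi_\tau(v^Tz)\big|=O_{\mathrm P}(\delta_n)$.

(b) $\displaystyle\sup_{v\in\mathbb B}|P_n\xi_0\bar\phi_\tau(v^Tz)|=O_{\mathrm P}\Big(\frac{\bar B\tau^{-\nu/2}}{\sqrt n}+\frac{\bar B^2}{n\tau}\Big)$.

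*Part (a) uses (5) only with $\nu=2$.*

*Proof* Let $g\ge0$ be 1-Lipschitz with $g(0)=0$, and put $N_g=\sup_{v\in\mathbb B}\sum_ig(v^Tz_i)^2$. Conditionally on the sample, Lemma 1 applies to $f_i=g(v^Tz_i)^2$ with $\Lambda^2=4N_g$. Symmetrization then gives

$$
\mathrm EN_g\le n\sup_{v\in\mathbb B}Pg(v^Tz)^2+C\bar B(\mathrm EN_g)^{1/2}.
$$

Solving this inequality,

$$
\mathrm EN_g\le2n\sup_{v\in\mathbb B}Pg(v^Tz)^2+C\bar B^2.\tag{12}
$$

With $g(t)=|t|$, we obtain $\mathrm E\|\sum_iz_iz_i^T\|\le Cn$.

For (a), take $f_i=\{\xi_i(b_0+2ru)-\xi_i(b_0)\}\phi_\tau(Rv^Tz_i)$. This vanishes unless $z_i=Z_i$. By A3, Lemma 1 applies with $\Lambda=4LRr\|\sum_iz_iz_i^T\|^{1/2}$. Symmetrization and $P\xi_0\phi_\tau(v^Tz)=0$ prove (a).

For (b), let $N=\sup_{v\in\mathbb B}\#\{i:|v^Tz_i|>\tau\}$. Take $g(t)=\min\{(|t|-\tau/2)_+,\tau/2\}$, so that $N\le4N_g/\tau^2$. By (5) and (12),

$$
\mathrm EN\le C(n\tau^{-\nu}+\bar B^2/\tau^2).
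$$

For $f_i=\xi_i(b_0)\bar\phi_\tau(v^Tz_i)$, at most $2N$ terms differ between any two values of $v$. Lemma 1 therefore applies with $\Lambda^2=2L^2N$. These terms are centered, so symmetrization proves (b). □

We now prove the theorem, with $\tau=\tau_n$.

*Step 1: the truncated oracle.* Put $H_B=P(wh\,zz^T)$ and $u^\circ=-H_B^{-1}P_n\xi_0z$. Markov's inequality gives $\mathrm P(\|Z\|>B)\le K^2/\log n$. By Hölder's inequality and $\nu>2$,

$$
\sup_{v\in\mathbb B}P\{v^T(Z-z)\}^2\to0,\qquad\|H_B-H\|\to0.\tag{13}
$$

In particular, $\|u^\circ\|=O_{\mathrm P}(\sqrt{d/n})=o_{\mathrm P}(r)$. Theorem 1 gives $\|\check b-b_0\|=o_{\mathrm P}(r)$. So, with probability tending to one, $\mathcal N$ contains $b_0$ and $b_0+u^\circ$, and lies within distance $2r$ of $b_0$.

For fixed $z$ with $\|z\|\le B$, the variable $z^Tu^\circ$ is an average of independent centered terms. Their variance and absolute value are both at most $CB^2$. Let $\varrho=C_1r\sqrt{\log n}$ with $C_1$ large. Bernstein's inequality gives $\mathrm P(|z^Tu^\circ|>\varrho)\le n^{-10}$. By Fubini's theorem and $B^4=o(n)$,

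$$
P(|z^Tu^\circ|-\varrho)_+^2=O_{\mathrm P}(n^{-9}).\tag{14}
$$

*Step 2: linearization.* Let $u=u^\circ+e$, with $b_0+u\in\mathcal N$, and let $v\in\mathbb B$. We have $|\bar\phi_\tau(t)|\le|t|^\nu\tau^{1-\nu}$ and $|\bar\phi_\tau(t)|\le|t|^{\nu-1}\tau^{2-\nu}$. Using A4, (14) and Hölder's inequality,

$$
\begin{aligned}
|P\xi(b_0+u)\phi_\tau(v^Tz)-v^TH_Bu|
&\le LP|u^Tz||\bar\phi_\tau(v^Tz)|+LP(u^Tz)^2|v^Tz|\\
&\le C\big(\varrho\tau^{1-\nu}+\varrho^2+\tau^{2-\nu}\|e\|+B\|e\|^2\big)+O_{\mathrm P}(n^{-4}).
\end{aligned}
$$

By (9), $\bar B\tau^{-\nu/2}\to0$. Since $\nu-1\ge\nu/2$, this gives $\varrho\tau^{1-\nu}=o(n^{-1/2})$. Also $\varrho^2=O(\delta_n)$, and $\tau^{2-\nu}+B\|e\|\to0$ uniformly because $\|e\|\le3r$.

The bound in Lemma 2(b) is $o(n^{-1/2})$. For its second term, note that $\bar B^2/\tau\le d^{1-1/\nu}\log^4n=o(\sqrt n)$. Next,

$$
\Psi_\tau(b_0,v)=-v^TH_Bu^\circ-P_n\xi_0\bar\phi_\tau(v^Tz),\qquad|\Psi_\tau^*-\Psi_\tau|\le2L\tau m/n=o(n^{-1/2}).
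$$

Combining these facts with Lemma 2(a) and taking the supremum over $v$, we get, uniformly on $\mathcal N$,

$$
\Big|\sup_{v\in\mathbb B}\Psi^*_\tau(b_0+u^\circ+e,v)-\|H_Be\|\Big|\le o(1)\|e\|+o_{\mathrm P}(n^{-1/2}).
$$

*Step 3: conclusion.* The criterion is $o_{\mathrm P}(n^{-1/2})$ at $e=0$, and $\lambda_{\min}(H_B)\ge c_0/2$ for large $n$. Every minimizer therefore satisfies

$$
\|\hat b-b_0-u^\circ\|=o_{\mathrm P}(n^{-1/2}).\tag{15}
$$

Thus $\|\hat b-b_0\|=o_{\mathrm P}(\beta_{\min})$, which proves (i).

For a deterministic unit vector $a$, the variable

$$
a^T(u^\circ+H^{-1}U)=P_n\xi_0\,a^T(H^{-1}Z-H_B^{-1}z)
$$

is centered and has variance $o(1/n)$, by (13). Together with (15), this gives the first assertion of (ii). The rows of $A_n\Omega^{-1/2}H$ are bounded, so the statistic in (ii) equals $-\sqrt nA_n\Omega^{-1/2}U+o_{\mathrm P}(1)$. The leading term has covariance $A_nA_n^T$, and Lyapunov's theorem applies by (5). □

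### Proof of Proposition 1

For a random vector $f\in\mathbb R^k$ and $x>0$,

$$
\mathrm P(\|f\|>2x\sqrt k)\le6\sup_{\|a\|=1}\mathrm P(|a^Tf|>x).\tag{16}
$$

To see this, take $a=\varepsilon/\sqrt k$ and use the Paley–Zygmund bound $\mathrm P(|\varepsilon^Tf|\ge\|f\|/2\mid f)\ge3/16$.

Since $P\|\Omega^{-1/2}\xi_0Z_S\|^2=d$, some possible observation has $\|\Omega^{-1/2}\xi_0Z_S\|\ge\sqrt d$. Let $a$ be the direction of this vector. Replace the last $m$ rows by copies of that observation.

Suppose that $\tilde b$ has both properties, and put $u=(\tilde b-b_0)_S$. By (4), (16) and the bound on $\pi_n$, we have $\|u\|=O_{\mathrm P}(\sqrt{d/n})$. With probability tending to one, the signs of the slopes are then correct and $\max_i|u^TZ_{i,S}^*|\le1$. Stationarity gives

$$
\frac1n\sum_i\xi_i^*(\tilde b)Z^*_{i,S}+\pi_n=0.
$$

By Lemma 2(a) with $\tau=B$, and by A4, the clean version of this average is $U+Hu+O_{\mathrm P}(\delta_n+Br^2)$. The remainder is $o_{\mathrm P}(n^{-1/2})$.

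In the removed and inserted rows, replacing $\tilde b$ by $b_0$ costs $O(md\|u\|/n)=O_{\mathrm P}(d/n)$. After multiplication by $a^T\Omega^{-1/2}$, the removed rows contribute $O_{\mathrm P}(\sqrt m/n)$. Hence

$$
\sqrt n\,a^T\Omega^{-1/2}(Hu+\pi_n)=-\sqrt n\,a^T\Omega^{-1/2}U-\mu_n+o_{\mathrm P}(1),
$$

where the inserted rows give the deterministic shift $\mu_n\ge m\sqrt{d/n}\ge1$. The first term on the right tends to $N(0,1)$, which contradicts (4). □

### Proof of Theorem 3

We keep the notation of the proof of Theorem 2. After restriction to $S$, $\|a\|\le1$.

*Part (i).* Define $J(v)=P\{wh\,\phi_{t_n}(v^Tz)z\}$, which is the gradient of a convex function. By (5), (13) and $t_n\to\infty$, we have $\sup_{\|v\|\le R}\|J(v)-Hv\|\to0$. For $v,v'\in R\mathbb B$ and large $n$,

$$
(v-v')^T\{J(v)-J(v')\}\ge c_0\|v-v'\|^2/2.\tag{17}
$$

Indeed, the integrand is nonnegative, and it equals $wh\{(v-v')^TZ\}^2$ when no truncation occurs. The remaining event has uniformly vanishing probability, so Hölder's inequality applies.

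Since $J(0)=0$ and $R>2/c_0$, (17) gives $v^T\{J(v)-a\}>0$ on $\|v\|=R$. The convex function with gradient $J-a$ thus has an interior minimizer $v_0$ on $R\mathbb B$. It satisfies $J(v_0)=a$, and so $\|v_0-H^{-1}a\|\to0$.

For $b,b'\in\mathcal N$, contamination changes $\Psi_{t_n}(b,v)-\Psi_{t_n}(b',v)$ by at most $4Lmt_nBr/n=o(\delta_n)$. By A4, for $\|u\|\le2r$,

$$
P\xi(b_0+u)\phi_{t_n}(v^Tz)=J(v)^Tu+O(t_nr^2),
$$

and $t_nr^2\le\delta_n$. Lemma 2(a) now yields, uniformly over $R\mathbb B$,

$$
\mathrm{osc}(v)=2r\|a-J(v)\|+O_{\mathrm P}(\delta_n).
$$

Comparison with $v_0$ shows that $\mathrm{osc}(\hat v)=O_{\mathrm P}(\delta_n)$. By (17), $\|\hat v-v_0\|=O_{\mathrm P}(\delta_n/r)$. Because $b_0\in\mathcal N$ with probability tending to one,

$$
\hat\theta(a)=a^Tb_0-\Psi_{t_n}(b_0,\hat v)+O_{\mathrm P}(\delta_n+mt_n/n).
$$

For every $x>0$, symmetrization and contraction give

$$
\mathrm E\sup_{\|v-v_0\|\le x}|\Psi_{t_n}(b_0,v)-\Psi_{t_n}(b_0,v_0)|\le Cx\sqrt{d/n}.
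$$

We may therefore replace $\hat v$ by $v_0$ at a cost of $O_{\mathrm P}(\delta_n)$. Finally, $\Psi_{t_n}(b_0,v_0)-a^TH^{-1}U$ is centered and has variance $o(1/n)$, by (5) and (13). This proves (i).

*Part (ii).* The scalar weights in $\hat H$ and $\hat\Omega$ are bounded. Contamination thus changes either matrix by $O(mB^2/n)=o(1)$.

On clean rows with $z_i\ne0$, we have $|Z_i^T(\check b-b_0)|\le Br=\eta^2$. Replacing $\check b$ by $b_0$ changes the weights by $O(\eta)$, and hence the matrices by $O_{\mathrm P}(\eta)$.

Call the resulting weights $c_i$. Lemma 1 with $f_i=c_i(v^Tz_i)^2$, together with (12), shows that each matrix is within $O_{\mathrm P}(\bar B/\sqrt n)$ of its mean. By A4 and (13), these means are $H+o(1)$ and $\Omega+o(1)$ in operator norm. Part (i), Lyapunov's theorem and Slutsky's lemma finish the proof. □

### Proof of Theorem 4

For part (i), we first find a data-dependent contrast with a large error. We then show that a few replacements reproduce this error for a deterministic contrast.

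Take the irrelevant covariates to be independent standard Gaussians. They only supply external randomization, so we work in $\mathbb R^s$ and allow randomized estimates. Write $f=\sqrt n(\hat\beta-\beta)$.

*Step 1: the design.* Choose integers $M\to\infty$ and put $D=\lceil s/M^{2/\nu}\rceil$. Let $s/M\to\infty$ so slowly that

$$
nD/M\le2(s/M)^{1+2/\nu}\,n/s^{2/\nu}=o(m^2).\tag{18}
$$

For large $n$, there are nonzero $s\times D$ matrices $\Gamma_1,\dots,\Gamma_M$ such that

$$
\max_j\|\Gamma_j\|_F^2\le2s,\qquad \tfrac12\mathbf I\preceq\frac1M\sum_j\Gamma_j\Gamma_j^T\preceq2\mathbf I,\qquad\sup_{u\in\mathbb B}\frac1M\sum_j\|\Gamma_j^Tu\|^\nu\le C.\tag{19}
$$

To obtain them, draw independent $N(0,1/D)$ entries. The first two properties hold with probability tending to one, by chi-squared concentration and because $MD/s\to\infty$. For the third, apply T3 to the norm $(\sum_j\|y_j\|^\nu)^{1/\nu}$ on $(\mathbb R^D)^M$:

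$$
\mathrm E\sup_{u\in\mathbb B}\Big(\sum_j\|\Gamma_j^Tu\|^\nu\Big)^{1/\nu}\le CM^{1/\nu}+\sqrt{s/D}\le C'M^{1/\nu}.
$$

Markov's inequality gives the third property with probability at least $1/2$.

Fix such matrices and let $X_i=\Gamma_{\ell_i}G_i$. Here the labels $\ell_i$ are uniform on $\{1,\dots,M\}$ and $G_i\sim N(0,\mathbf I_D)$, all independent. By (19), Condition A holds.

Suppose that (i) is false for some estimate. Then, for every $x_n\to\infty$,

$$
\sup\mathrm P(|a^Tf|>x_n)\to0,\tag{20}
$$

where the supremum is over $\beta\in\mathcal B_n$, unit vectors $a$ and $m$-contaminations. By (16), there is a constant $C_0$ such that, on clean data, $\mathrm P_\beta(\|f\|>C_0\sqrt s)\le1/10$ for all $\beta\in\mathcal B_n$ and large $n$.

*Step 2: the error correlates with the score.* Let $W=n^{-1/2}\sum_ie_iX_i$. Place the prior $\beta=s^{-1/2}\mathbf 1+\vartheta/\sqrt n$ on the parameter, with $\vartheta\sim N(0,\kappa^2\mathbf I)$ and $\kappa=8C_0$. With probability tending to one, $\|\vartheta\|\le2\kappa\sqrt s$, which implies $\beta\in\mathcal B_n$ for large $n$.

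Given the clean data, $\vartheta$ is Gaussian with some mean $\bar\vartheta$ and precision matrix $Q$. Differentiating the log posterior gives $W-\vartheta/\kappa^2=Q(\bar\vartheta-\vartheta)$. Write $f=f_0+(\bar\vartheta-\vartheta)$, where $f_0$ depends only on the data and the external randomization. Then

$$
f^T(W-\vartheta/\kappa^2)=f_0^TQ(\bar\vartheta-\vartheta)+(\bar\vartheta-\vartheta)^TQ(\bar\vartheta-\vartheta).
$$

The first term is conditionally symmetric, and the second is $\chi^2_s$. Their sum is at least $3s/4$ with probability at least $1/2-o(1)$. Also, $|f^T\vartheta|/\kappa^2\le s/4$ when $\|f\|\le C_0\sqrt s$ and $\|\vartheta\|\le2\kappa\sqrt s$. Hence, for large $n$, some $\beta\in\mathcal B_n$ satisfies

$$
\mathrm P_\beta\big(\|f\|\le C_0\sqrt s,\ f^TW\ge s/2\big)\ge1/3.\tag{21}
$$

We fix this $\beta$.

*Step 3: many groups share the correlation.* Define

$$
\sigma_j^2=\sum_{i:\ell_i=j}e_i^2,\qquad \zeta_j=\sigma_j^{-1}\sum_{i:\ell_i=j}e_iG_i,
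$$

using an auxiliary Gaussian vector for $\zeta_j$ if group $j$ is empty. The $\zeta_j$ are independent $N(0,\mathbf I_D)$ vectors, independent of the labels and errors. Moreover, $W=n^{-1/2}\sum_j\sigma_j\Gamma_j\zeta_j$.

With probability tending to one,

$$
\max_j\sigma_j^2\le2n/M,\qquad\Big\|\sum_{j\in I}\Gamma_j\zeta_j\Big\|\le\sqrt{2s|I|}+3M\quad\text{for all }I\subset\{1,\dots,M\}.\tag{22}
$$

The first bound fails with probability at most $Me^{-cn/M}$, by Bernstein's inequality. For the second, (19) shows that the covariance of the sum has trace at most $2s|I|$ and norm at most $2M$. Gaussian concentration bounds the failure probability by $2^Me^{-9M/4}$.

On the events in (21) and (22), $\sum_j(f^T\Gamma_j\zeta_j)_+\ge s\sqrt M/3$. Let

$$
I=\{j:f^T\Gamma_j\zeta_j\ge s/(6\sqrt M)\}.
$$

The indices outside $I$ contribute at most $s\sqrt M/6$. Therefore

$$
s\sqrt M/6\le f^T\sum_{j\in I}\Gamma_j\zeta_j\le C_0\sqrt s\,\big(\sqrt{2s|I|}+3M\big).
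$$

Since $M=o(s)$, this forces $|I|\ge M/(100C_0^2)$ for large $n$.

Independently, draw $\jmath$ uniformly from $\{1,\dots,M\}$ and $\zeta'\sim N(0,\mathbf I_D)$. Set

$$
\alpha=\zeta_\jmath+\zeta',\qquad a(\jmath,\alpha)=\Gamma_\jmath\alpha/\|\Gamma_\jmath\alpha\|.
$$

The variable $f^T\Gamma_\jmath\zeta'$ is conditionally symmetric. Thus $f^T\Gamma_\jmath\alpha\ge s/(6\sqrt M)$ with probability at least $1/(800C_0^2)$. Because $\mathrm E\|\Gamma_\jmath\alpha\|^2\le4s$, we have $\|\Gamma_\jmath\alpha\|<\sqrt s(s/M)^{1/4}$ with probability tending to one. For some $c_1>0$ and all large $n$, it follows that

$$
\mathrm P\{a(\jmath,\alpha)^Tf>(s/M)^{1/4}/6\}\ge c_1.\tag{23}
$$

*Step 4: making the contrast deterministic.* Let $Q_{j,\alpha}$ be the conditional law of the sample given $\jmath=j$ and $\alpha$. This conditioning leaves the labels, the errors and the $G_i$ outside group $j$ unchanged in law. Given these, it tilts the product law of the $N_j$ vectors $G_i$ in group $j$ by a function of $\zeta_j$.

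If $N_j\ge1$, the relative entropy of this tilt is

$$
\mathcal K(\alpha)=\mathrm{KL}\{N(\alpha/2,\mathbf I_D/2)\,\|\,N(0,\mathbf I_D)\},\qquad \mathrm E\,\mathcal K(\alpha)=(D/2)\log2.
$$

If $N_j=0$, the law of the sample is unchanged.

Apply T4 conditionally on the labels and errors. It couples $Q_{j,\alpha}$ with a clean sample so that the expected number of differing rows is at most $\mathrm E\{N_j\mathcal K(\alpha)/2\}^{1/2}$. By Jensen's inequality, the average of this bound over $(\jmath,\alpha)$ is at most $\sqrt{nD/M}$, which is $o(m)$ by (18).

For each $(j,\alpha)$, define a contamination that returns the coupled sample if at most $m$ rows differ, and the clean sample otherwise. By Markov's inequality, the second case has average probability $o(1)$. Hence (23) provides a deterministic pair $(j,\alpha)$ whose contamination satisfies

$$
\mathrm P\{a(j,\alpha)^Tf>(s/M)^{1/4}/6\}\ge c_1/2.
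$$

Since $s/M\to\infty$, this contradicts (20) and proves (i).

Part (ii) is the classical two-point argument. The two intercepts give laws for one observation at total variation distance at most $c/(2\sqrt n)$. Under a maximal coupling of each row, the two samples differ in at most $c\sqrt n$ rows with probability tending to one. A contaminated sample from the first model can thus agree with a clean sample from the second, with probability tending to one. Then $\sqrt n\hat\beta_0$ would have normal limits centered at both $0$ and $c$, which is impossible. □

## References

Avella-Medina, M., & Ronchetti, E. (2018). Robust and consistent variable selection in high-dimensional generalized linear models. *Biometrika, 105*, 31–44.

Cantoni, E., & Ronchetti, E. (2001). Robust inference for generalized linear models. *Journal of the American Statistical Association, 96*, 1022–1030.

Catoni, O., & Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

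Chen, Y., Caramanis, C., & Mannor, S. (2013). Robust high dimensional sparse regression and matching pursuit. arXiv:1301.2725.

Fan, J., & Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Annals of Statistics, 32*, 928–961.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli, 26*, 1139–1170.

Gauss, J., & Nagler, T. (2026). Asymptotics for estimating a diverging number of parameters — with and without sparsity. arXiv:2411.17395.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics, 50*, 265–289.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J., & Stahel, W. A. (1986). *Robust statistics: The approach based on influence functions*. Wiley.

Krasker, W. S., & Welsch, R. E. (1982). Efficient bounded-influence regression estimation. *Journal of the American Statistical Association, 77*, 595–604.

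Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Springer.

Lin, L., Su, F., Mou, W., Ding, P., & Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Liu, L., Li, T., & Caramanis, C. (2019). High dimensional robust M-estimation: Arbitrary corruption and heavy tails. arXiv:1901.08237.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Annals of Statistics, 45*, 866–896.

Lugosi, G., & Mendelson, S. (2021). Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics, 49*, 393–410.

Mahloujifar, S., Diochnos, D. I., & Mahmoody, M. (2019). The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. In *Proceedings of AAAI*.

Maronna, R. A., & Yohai, V. J. (1993). Bias-robust estimates of regression based on projections. *Annals of Statistics, 21*, 965–990.

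Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory, 32*, 445–446.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic learning theory*. Springer.

Mei, S., Bai, Y., & Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics, 46*, 2747–2774.

Minsker, S. (2020). Asymptotic normality of robust risk minimizers. arXiv:2004.02328.

Pensia, A., Jog, V., & Loh, P.-L. (2020). Robust regression with covariate filtering: Heavy tails and adversarial contamination. arXiv:2009.12976.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics, 16*, 356–366.

Rousseeuw, P. J., & Hubert, M. (1999). Regression depth. *Journal of the American Statistical Association, 94*, 388–402.

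Rudelson, M., & Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics, 61*, 1025–1045.

Russo, D., & Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In *Proceedings of AISTATS*.

Valdora, M., & Agostinelli, C. (2025). Robust penalized estimators for high-dimensional generalized linear models. arXiv:2312.04661.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Zhang, C. M., Jiang, Y., & Chai, Y. (2010). Penalized Bregman divergence for large-dimensional regression and classification. *Biometrika, 97*, 551–566.

Zhang, C. M., Zhu, L., & Shen, Y. (2023). Robust estimation in regression and classification methods for large dimensional data. *Machine Learning, 112*, 3361–3411.
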